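# Age-Based Caching of Dynamic Content with Fetch Costs: Exact Orders of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leconte et al. showed that an Age-Based Threshold (ABT) policy is asymptotically optimal under shot noise traffic as the content arrival rate $\lambda$ grows. Their theorem assumes free cache updates and gives no rate of convergence. We allow any cost per fetch and determine the rate. We assume a fixed content lifetime, observed ages, a smooth positive nonincreasing shot shape, and a known popularity law with unbounded support and a finite moment of order above one.

A rule with two age-based thresholds gives the limiting optimum. For all but countably many relative cache sizes, the best causal policy falls short of this limit by $\Theta(\lambda^{-1})$, by $\Theta(\lambda^{-2/3})$, or by an exponentially small amount. We give a criterion for each case and a feedback policy that attains these orders. When cache space is scarce, fixed thresholds such as those of ABT lose $\Omega(\lambda^{-1/2})$.

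## I. Introduction

An edge cache must estimate the popularity of short-lived content while that content is still in demand. Leconte et al. [1] studied this problem under the Shot Noise Model (SNM). Their ABT policy stores a content whenever its request count reaches an age-dependent threshold. Their main result, [1, Theorem 1], states that ABT becomes optimal as the catalog and the cache grow in proportion.

That result relies on free updates, which allow each time instant to be optimized separately. Once fetches have a cost, present decisions affect future ones, and the optimum solves a control problem over the whole catalog. This paper addresses the following question: *When every fetch has a price, what is the limiting optimal performance, and how closely can a finite cache approach it?*

### A. Fetch Costs in Caches with Small Population

In the architecture of [1], a controller observes all requests, while each of $L$ identical local caches serves a fraction $1/L$ of them. Splitting the traffic divides the hits of a stored copy by $L$, but the copy must still be delivered. A fetch that costs $c_0$ local hits therefore corresponds to the cost $c=Lc_0$ in our single-cache model. Small populations thus call for results that hold for large $c$.

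### B. Related Work

The SNM is due to Traverso et al. [2]. With free updates, it is optimal to store the contents with the largest stochastic intensities [3]. Carrasco, Ferragut and Paganini [4] derive a threshold limit for this policy under renewal traffic, together with finite-system estimates. For free updates, an error of order $1/\lambda$ in the optimal value reflects the familiar second-order cost of mistakes near a selection threshold, cf. [5].

With fetch costs, the standard tool is Whittle's relaxation [6], which we also use. Pavamana and Singh [7] obtain a two-threshold structure and indexability for a Markov popularity model, and leave performance bounds open. The results of [8], [9] beat the square-root gap for nondegenerate restless bandits with finitely many states in discrete time. Here ages are continuous and the capacity must hold at every instant.

The closest rates come from pricing. Kim and Randhawa [10] found cube-root losses in queues. Balseiro, Ma and Zhang [11] obtain cube-root losses, up to logarithms, for reusable resources with smooth rewards. Their lower bound covers stock-dependent policies. Our admission feedback borrows the idea of these works of switching between two nearby admission levels. The product-form analysis of [11] is unavailable here, since a refused content may be admitted later and a stored one may be evicted.

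Finally, evicting the content whose timer expires first is an existing way to impose a hard capacity on a timer-based cache [12]. Our eviction feedback is a variant of it.

### C. Our Contribution

Under the assumptions of Section II, we extend the limit theorem of [1] to every fetch cost $c\ge0$ (Theorem 2). We also show that the limiting thresholds lose $\Omega(\lambda^{-1/2})$ when space is scarce and they are used without feedback.

Our main result is Theorem 4. Outside a countable set of relative cache sizes, the optimum approaches its limit at order exactly $\lambda^{-1}$, at order exactly $\lambda^{-2/3}$, or exponentially fast. There are no logarithmic factors, and the lower bounds cover all causal policies. The upper bounds are attained by a policy that fetches a content only when it is born or requested. For the power-law popularities of [1] and large $c$, each of the three regimes covers an interval of cache sizes.

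## II. Requests Under the Shot Noise Model

Contents are born according to a Poisson process of rate $\lambda$ on $\mathbb R$, and each lives for time $T$. Each has an independent, unobserved popularity $\mu>0$ with mean $\bar\mu$. Given $\mu$, its requests form a Poisson process of rate $\mu\varphi(\tau)$ at age $\tau$. We assume:

- The law of $\mu$ has unbounded support, and $\mathbb E\mu^\nu<\infty$ for some $\nu>1$.
- The shape $\varphi$ is positive, nonincreasing and $C^1$ on $[0,T]$, with $\int_0^T\varphi=T$.

The model of [1] has $\varphi\equiv1$ and a Pareto law of tail index $1/\alpha>1$. As in [1], the controller knows the model and observes births and requests.

Let $N(\tau)$ be the request count of a content at age $\tau$, and let $S_j$ be its age at request $j$. With $\Phi(\tau)=\int_0^\tau\varphi$, its request intensity given the observed past is $m_{N(\tau-)}(\tau)$, where
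$$m_k(\tau)=\varphi(\tau)\frac{\mathbb E[\mu^{k+1}e^{-\mu\Phi(\tau)}]}{\mathbb E[\mu^{k}e^{-\mu\Phi(\tau)}]}.$$
This is strictly increasing in $k$, and $m_k(T)\to\infty$ because the support is unbounded. Differentiation gives
$$-m_k'(\tau)\ge \operatorname{Var}\big(\mu\varphi(\tau)\mid N(\tau)=k\big)>0. \tag{1}$$

## III. Cache Hit Rate With Fetch Costs

### A. Net Hit Rate Optimization

The cache holds $C=\lfloor\gamma\lambda T\rfloor$ contents, where $\gamma\in(0,1)$. A *schedule* for content $i$ is a right-continuous process $y_i\in\{0,1\}$ with finitely many jumps, equal to zero outside the content's life. We write it as a function of either age or time. It may depend on the entire observed past and on independent randomness.

An upward jump is a fetch and costs $c\ge0$. A request at time $t$ is a hit if $y_i(t-)=1$. Let $P(y_i)$ be the number of hits minus $c$ times the number of fetches.

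A *policy* $\pi$ is a family of schedules with $Q(t)=\sum_i y_i(t)\le C$ at all times. Its net hit probability is
$$h^\pi(\lambda)=\liminf_{t\to\infty}\frac{1}{\lambda\bar\mu Tt}\,\mathbb E\sum_{i\text{ born in }[0,t]}P(y_i).$$
We put $h^*(\lambda)=\sup_\pi h^\pi(\lambda)$. For $c=0$ this is the criterion of [1]. All asymptotics are for $\lambda\to\infty$ with the other parameters fixed.

### B. Two-Threshold Rule

Charge a rent $\theta\ge0$ per unit of storage time. The value $H_k(\tau)$ of already holding a content with count $k$ and age $\tau$ is defined by
$$H_k(\tau)=\mathbb E_{k,\tau}\big[r_k(S)^+\,\mathbf 1\{S\le T\}\big],\qquad r_k=1+D_{k+1}-\frac{\theta}{m_k},\qquad D_k=\min(c,H_k). \tag{2}$$
Here $S$ is the age at the next request. We take the solution obtained by iterating from $H=0$, and write $H_k(0)$ for $H_k(0+)$. Put $g_k=m_kr_k$.

---
**Two-Threshold Rule $y^0$.**

**Thresholds.** With $\sup\emptyset=0$, let
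$$a_k=\sup\{\tau:H_k(\tau)>c\},\qquad b_k=\sup\{\tau:g_k(\tau)>0\}.$$

**Fetching.** Fetch at birth if $H_0(0)>c$. If $H_0(0)=c>0$, which we call a *tie*, fetch at birth with probability $p$. At request $j$, fetch an absent content if $S_j<a_j$.

**Eviction.** Evict when the age reaches $b_k$, where $k$ is the current count.

**Calibration.** Let $\bar y(\theta,p)=T^{-1}\mathbb E\int_0^Ty^0$ and $\gamma_0=\bar y(0,0)$. If $\gamma\ge\gamma_0$, take $\theta=p=0$. Otherwise fix $\theta>0$ and $p$ with $\bar y(\theta,p)=\gamma$.

---

For $c=0$ we have $\gamma_0=1$, and the rule stores a content exactly when $m_N>\theta$. This is the threshold of ABT.

**Lemma 1 (Structure of the Rule).** *The iteration converges to a solution of (2) with values in $[0,1+c]$, and the calibration is possible. Moreover:*

*(a) $H_k$ is $C^1$ on $(0,T]$, with $H_k'=m_kH_k-g_k^+$ and $H_k(T)=0$. It is nondecreasing in $k$. It is nonincreasing in $\tau$ and in $\theta$, strictly so where positive.*

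*(b) The thresholds $a_k\le b_k$ are nondecreasing in $k$, and $a_k\to T$. We have $m_k>\theta$ on $(0,a_k)$. Also $b_k=T$ if and only if $m_k(T)\ge\theta$.*

*(c) If $c,\theta>0$, there is $\beta\in(0,c)$ such that, for all $k$ and $\tau$,*
$$H_k\ge c-\beta\ \Rightarrow\ m_k-\theta\ge2\beta m_k,\qquad |H_k-c|\le\beta\ \Rightarrow\ -H_k'\ge\beta m_k .$$

*Proof.* See Appendix A. ∎

The rule respects the capacity only on average. We call a family of schedules that may exceed the capacity a *virtual cache*, and turn it into a policy by *trimming*. Whenever more than $C$ contents would be stored, the oldest of them are banned until $C$ remain. A banned content is never stored again, and contents born before time $0$ are banned from the start. The virtual cache is always computed as though there were no bans.

**Theorem 2 (Many Contents Limit With Fetch Costs).** *Let $c\ge0$, $\gamma\in(0,1)$ and $h_\infty=\mathbb EP(y^0)/(\bar\mu T)$.*

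*(a) We have $h^*(\lambda)\le h_\infty$, and the trimmed rule achieves $h_\infty-O(\lambda^{-1/2})$.*

*(b) If $\gamma<\gamma_0$, every policy $\pi$ that stores only contents selected by $y^0$ has $h_\infty-h^\pi=\Omega(\lambda^{-1/2})$. For $c=0$ this includes ABT.*

*(c) Suppose $\gamma<\gamma_0$ and there is no tie. For any policies with $h^\pi(\lambda)\to h_\infty$, the long-run expected average of $\int_0^T|y_i-y_i^0|$ per content tends to zero.*

*Proof.* See Appendix B. ∎

## IV. Keeping the Cache Full

### A. Three Regimes

The loss in Theorem 2(b) comes from empty slots. The cost of filling them depends on which decisions of the rule can be changed cheaply. We call the system

- **elastic** if $\gamma<\gamma_0$, and either the rule evicts before age $T$ with positive probability or there is a tie with $0<p<1$;
- **rigid** if $\gamma<\gamma_0$, and $H_{k-1}(0)<c$ and $m_k(T)>\theta$ for some $k\ge1$;
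- **slack** if $\gamma>\gamma_0$.

In a rigid system the rule fetches nothing at birth, and keeps every fetched content until it dies.

**Proposition 3 (Coverage of the Regimes).** *For each $c\ge0$, all but countably many $\gamma\in(0,1)$ belong to one of the three regimes. For $c=0$, all but countably many are elastic. For Pareto popularities and $c>\bar\mu T$, each regime contains an interval of values of $\gamma$.*

*Proof.* See Appendix C. ∎

### B. Feedback Age-Based Threshold Policy

---
**Feedback ABT (FABT) Policy.** Maintain a virtual cache with occupancy $W(t)$. It follows $y^0$, modified from time $0$ onward by the first of the following two mechanisms that applies, if any.

**Eviction Feedback.** This applies if, for some $k$, the rule evicts at age $b=b_k<T$ with count $k$ with positive probability. Fix such a $k$ and let $\eta=\lambda^{-1/4}$.

- A content that is stored with count $k$ at age $b-\eta$ becomes *open*. It stays open until its next request or until age $b+\eta$.
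- Open contents are not evicted at age $b$. Instead, while $W>C$, evict the oldest stored open content, if there is one.
- Evict any stored open content that reaches age $b+\eta$.
- At its next request, a content resumes the rule from its current status, stored or absent.

**Admission Feedback.** This applies in two cases.

- At a tie with $0<p<1$, every content is a *candidate* at birth. Put $k=0$ and $w=1$.
- In a rigid system, let $k$ be the least count with $a_k>0$. Put $w=\lambda^{1/3}$, $\varepsilon=1/w$ and $p=1/2$. A content is a *candidate* at request $k$ if $|S_k-a_k|\le\varepsilon$.

Let $A(t)$ count the candidates accepted in $(0,t]$, and let $A^*(t)$ be the causal target defined in (11). Let $\delta=w^2/\lambda$. During $(j\delta,(j+1)\delta]$, accept all candidates if $A(j\delta)<A^*(j\delta)$, and none otherwise. Accepted candidates are fetched, and all candidates then resume the rule.

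**Capacity.** Obtain the real cache by trimming.

---

**Theorem 4 (Exact Orders of Convergence).** *Under the assumptions of Section II, for every $c\ge0$, both $h_\infty-h^*(\lambda)$ and $h_\infty-h^{\mathrm{FABT}}(\lambda)$ are*
$$\begin{cases}\Theta(\lambda^{-1})&\text{in the elastic regime},\\ \Theta(\lambda^{-2/3})&\text{in the rigid regime},\\ O(e^{-\kappa\lambda})\text{ for some }\kappa>0&\text{in the slack regime}.\end{cases}$$

*Proof.* The upper bounds are proved in Appendix D and the lower bounds in Appendix E. ∎

In the setting of [1], for all but countably many $\gamma$, ABT is therefore $\Omega(\lambda^{-1/2})$ below the optimal policy, while FABT is within $O(\lambda^{-1})$ of it.

The two exponents have an informal explanation. Shifting an interior eviction age by $s$ costs about $s^2$ per content, and shifts of order $\lambda^{-1/2}$ absorb the fluctuations of the occupancy. A rigid system must shift admissions instead. A shift of $\varepsilon$ costs about $\lambda\varepsilon^2$ per unit time and leaves an imbalance of about $1/\varepsilon$ slots. These two losses are equal at $\varepsilon=\lambda^{-1/3}$.

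## V. Conclusions

Under the shot noise model considered here, age-based thresholds remain asymptotically optimal with fetch costs, provided that admission and eviction have separate thresholds. In the elastic and rigid regimes, feedback on a single threshold attains the best possible order of convergence.

Our constants depend on the model parameters, and we do not identify the leading ones. The lower bounds measure distance to $h_\infty$, so they do not exclude a simple policy still closer to $h^*(\lambda)$. The order at the countably many exceptional cache sizes is not determined here.

## Appendix A: Proof of Lemma 1

Throughout the appendices, $K$ and $\kappa$ denote positive constants independent of $\lambda$ and $t$, and $\lambda$ is large.

**(a)** The map in (2) is monotone and preserves $[0,1+c]$, so its iterates increase to a solution. The age $S$ is stochastically increasing in $\tau$ and decreasing in $k$. The weak monotonicity claims follow by induction. Since
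$$\mathbb E_{k,\tau}[m_k(S)^{-1};S\le T]=\mathbb E_{k,\tau}[\min(S,T)-\tau],$$
induction also shows that $H_k(\tau)$ is $(T-\tau)$-Lipschitz in $\theta$.

Written out, (2) is
$$H_k(\tau)=\int_\tau^Te^{-\int_\tau^sm_k}\,g_k^+(s)\,ds. \tag{3}$$
This gives the differential equation and strict monotonicity in $\theta$. The function $g_k=m_k(1+D_{k+1})-\theta$ is strictly decreasing in $\tau$ and strictly increasing in $k$. Thus $H_k>0$ exactly on $(0,b_k)$. On this interval $H_k\le r_k\,\mathbb P_{k,\tau}(S\le T)<r_k$, so $H_k'<0$.

**(b)** The ordering of the thresholds follows from (a). On $(0,a_k)$ we have $c<H_k<r_k\le1+c-\theta/m_k$, so $m_k>\theta$. The claim about $b_k$ follows from $g_k(T)=m_k(T)-\theta$.

Suppose $\sup_ka_k<\tau_0<T$. Then $D_k=H_k\le c$ on $[\tau_0,T]$ for all $k$. As $k\to\infty$, $S\to\tau$ in probability. Hence $H_\infty=\lim_kH_k$ satisfies $H_\infty(\tau)\ge1+H_\infty(\tau')$ whenever $\tau_0\le\tau<\tau'\le T$. Iterating along a fine grid contradicts boundedness.

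**(c)** Let $\beta\le1/4$. If $m_k-\theta<2\beta m_k$ at $\tau$, then $m_k<2\theta$ and $r_k\le c+2\beta$ from $\tau$ onward. Hence $H_k(\tau)\le(c+2\beta)(1-e^{-2\theta T})$, which is less than $c-\beta$ for small $\beta$. This proves the first implication. If $|H_k-c|\le\beta$, then
$$-H_k'/m_k=r_k^+-H_k\ge2\beta+D_k-H_k\ge\beta.$$

**Calibration.** The thresholds are nonincreasing in $\theta$, and hence so is $y^0$. They are continuous in $\theta$, because $H_k$ and $g_k$ are continuous in $\theta$ and strictly decreasing in $\tau$ at the relevant levels. Requests almost surely avoid the thresholds. Therefore $\bar y$ can jump only through the decision at birth, at the single value of $\theta$ that gives a tie, if there is one. Varying $p$ fills that jump.

Finally, Lemma 5 below, which does not use the calibration, gives $\mathbb EP(y^0)\ge\theta T\bar y$. So $\bar y\le\bar\mu/\theta\to0$, and every $\gamma<\gamma_0$ is attained. ∎

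## Appendix B: Proof of Theorem 2

Put $u_k(\tau)=(m_k(\tau)-\theta)\mathbf 1\{\tau<a_k\}\ge0$ and $v(\theta)=\mathbb E\int_0^Tu_N$. With $g^-=\max(-g,0)$, define the *regret* of a schedule by
$$R(y)=\int_0^T\big[(1-y)u_N+y\,g_N^-\big]d\tau+\sum_{\text{fetches}}(c-D_N)+\sum_{\text{evictions}}D_N. \tag{4}$$
Every term is nonnegative, and $R(y^0)=0$.

**Lemma 5 (Regret Identity).** *For every schedule, $\mathbb E[P(y)-\theta\int y]=v(\theta)-\mathbb ER(y)$.*

*Proof.* At count $k$, the process $D_{N(\tau)}(\tau)$ has drift $D_k'+m_k(D_{k+1}-D_k)$. For $\tau<a_k$ the drift is zero, since $D_k=D_{k+1}=c$. For $\tau>a_k$ it is $\theta-m_k-g_k^-$, by Lemma 1(a). In both cases it equals $\theta-m_k+u_k-g_k^-$.

The product $yD_N$ vanishes before birth and at age $T$. Integration by parts gives
$$\mathbb E\int y(m_N-\theta)=\mathbb E\Big[\int y(u_N-g_N^-)+\sum D_N\,\Delta y\Big].$$
The martingale term has mean zero because $D$ is bounded and $\mathbb EN(T)<\infty$. The expected number of hits is $\mathbb E\int ym_N$. Subtracting the fetch costs proves the claim. ∎

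By calibration, $\bar\mu Th_\infty=v+\theta\gamma T$. Summing Lemma 5 over contents, the *loss* $\mathcal L=\lambda\bar\mu T(h_\infty-h^\pi)$ equals
$$\mathcal L=\limsup_{t\to\infty}\frac1t\,\mathbb E\Big[\theta\int_0^t(\gamma\lambda T-Q(s))\,ds+\sum_{i\text{ born in }[0,t]}R(y_i)\Big]. \tag{5}$$
The same identity holds for a virtual cache, with $W$ in place of $Q$.

We use the following conventions from now on.

- $X=O_*(w)$ means that $\limsup_{t\to\infty}\|X(t)\|_q\le K_qw$ for every finite $q$.
- A sum of uniformly bounded nonnegative terms over a Poisson process has $L^q$ norm at most $K_q(1+\text{its mean})$. We use this without comment.
- $Q^0(t)=\sum_iy_i^0(t)$. This is Poisson with mean $\min(\gamma,\gamma_0)\lambda T$.
- We fix $\ell$ with $a_\ell>T/2$ and $m_\ell(T)>\theta$, larger than the count $k$ used by FABT. The rule fetches a content at most $\ell+1$ times.
- A content is *sure* if $N(T/2)\ge\ell$, an event of positive probability.

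The rule and both feedback mechanisms fetch a content only at its birth or at its requests. All three keep every sure content virtually stored at ages in $[T/2,T)$.

**Lemma 6 (Cost of Trimming).** *Suppose a virtual cache has these two properties and $(W-C)^+=O_*(w)$, where $1\le w\le\sqrt\lambda$. Then trimming adds $O(w)$ to its loss.*

*Proof.* Trimming adds no fetches, so it suffices to bound the lost hits. Fix a large $t$ and put $\delta=w/\lambda$. Let $\Delta$ be the largest remaining lifetime of a banned content alive at $t$, or zero if there is none.

Suppose $\Delta>x\delta$ with $x\ge1$, and that this content was banned at a time $s\in(t-(j+1)\delta,t-j\delta]$. Then $(x+j)\delta\le T$. At time $s$, more than $C$ contents born at or after $t-T+\Delta$ were virtually stored. So were all sure contents born in
$$\big(t-T-j\delta,\ t-T-j\delta+(x+j)\delta/4\big].$$
Indeed, their ages at $s$ lie in $[T/2,T)$, and they were born before $t-T+\Delta$.

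The number $\Pi_j$ of these sure contents is Poisson with mean $\kappa(x+j)w$. We have shown that
$$\Pi_j\le W(s)-C\le\big(W(t-(j+1)\delta)-C\big)^++\Pi_j',$$
where $\Pi_j'$ counts the contents born or requested in $(t-(j+1)\delta,t-j\delta]$. The right side is $O_*(w)$. By the Poisson lower tail bound and Markov's inequality, this event has probability at most $K_q(x+j)^{-q}$. Summing over $j$ gives $\lambda\Delta=O_*(w)$.

Divide the birth times after $t-T$ into cells of length $1/\lambda$. The total popularities born in these cells are i.i.d., with bounded $L^\nu$ norm. By Doob's inequality for reversed martingales, the supremum $\Xi$ of their running averages has $\|\Xi\|_\nu\le K$. Hits are lost at expected rate at most $\varphi(0)\,\mathbb E[(1+\lambda\Delta)\Xi]$. This is $O(w)$ by Hölder's inequality. ∎

**Parts (a) and (b).** For a policy, all terms of (5) are nonnegative, so $h^*\le h_\infty$. The untrimmed rule has loss zero, and Lemma 6 applies with $w=\sqrt\lambda$. A policy as in (b) has $Q\le\min(C,Q^0)$, so
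$$\mathcal L\ge\theta\,\mathbb E(\gamma\lambda T-Q^0)^+\ge\kappa\sqrt\lambda.$$

**Part (c).** Let $y^\vee=\max(y,y^0)$ and $y^\wedge=\min(y,y^0)$. Together they have the same hits and storage time as $y$ and $y^0$, and no more fetches. Apply Lemma 5 to $y^\vee$ at rent $\theta-\epsilon$ and to $y^\wedge$ at rent $\theta+\epsilon$. Adding the two bounds gives
$$\epsilon\,\mathbb E\int|y-y^0|\le v(\theta-\epsilon)+v(\theta+\epsilon)-2v(\theta)+\mathbb ER(y).$$
By Lemma 5, $v$ is convex with subgradient $-T\bar y$. This subgradient is continuous at $\theta$ when there is no tie, so the second difference is $o(\epsilon)$. The average regret per content is at most $\mathcal L/\lambda$, which tends to zero. Let $\lambda\to\infty$ and then $\epsilon\to0$. ∎

## Appendix C: Proof of Proposition 3

If $c=0$ and the system is not elastic, every $b_k$ is $0$ or $T$. The rule then stores a content exactly when $N\ge k$, for some $k$. This accounts for only countably many $\gamma$.

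Let $c>0$. We claim that, for each $k$, at most one $\theta$ gives $H_k(0)=c$. Note that $\int_0^Tm_k<\infty$ exactly when $\mathbb E\mu^k<\infty$. In that case (3) holds at $\tau=0$, and $H_k(0)$ is strictly decreasing in $\theta$ while positive. Otherwise $m_k(0+)=\infty$, and $S\to0$ in probability as $\tau\to0$. Then $H_k(0)=1+D_{k+1}(0)\ge1+\min(c,H_k(0))$, which forces $H_k(0)>c$.

Discard $\gamma_0$, and discard every $\theta$ with $H_k(0)=c$ or $m_k(T)=\theta$ for some $k$. Each such $\theta$ accounts for at most two non-elastic values of $\gamma$. For any remaining $\gamma<\gamma_0$, let $k$ be least with $H_k(0)>c$. If $m_k(T)<\theta$, the system is elastic. If $m_k(T)>\theta$, it is rigid, because $k=0$ would give $\gamma=1$.

Now let $\mu$ be Pareto and $c>\bar\mu T$. By induction in (2), $H_k$ is at most the expected number of remaining requests. So $H_0(0)<c$ for all $\theta$, whence $\gamma_0<1$ and $\bar y$ is continuous.

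Also, $\bar y$ is strictly decreasing. Indeed, for $\theta<\theta'$ and large $k$ we have $a_k(\theta')<a_k(\theta)$. A content with exactly $k$ requests, all between these two ages, is stored at rent $\theta$ and never at rent $\theta'$.

Rents $0<\theta<m_1(T)$ are rigid. Fix $k$ with $\mathbb E\mu^k=\infty$. Then $a_k>0$ for every rent, so rents $\theta>m_k(T)$ are elastic. The interval $(\gamma_0,1)$ is slack. ∎

## Appendix D: Proof of Theorem 4, Upper Bounds

Run two copies of the rule on the same requests from count $j$ and age $s<b_j$. One starts stored and the other absent, with no fetch at the initial instant. They differ for a time $L_{j,s}\le T$ and agree afterwards.

For $s<s'$ in a compact subset of $(0,b_j)$, there is no request in $(s,s']$ with probability $1-O(s'-s)$. On that event $L_{j,s}=s'-s+L_{j,s'}$. Therefore
$$\int_0^T\big|\mathbb P(L_{j,s}>z)-\mathbb P(L_{j,s'}>z)\big|\,dz\le K|s-s'|. \tag{6}$$
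For a law $F$ we write $\bar F$ for its tail, and $(F*B)(t)=\int B(t-z)F(dz)$.

### 1) Eviction Feedback

Let $Z$ be the sum of $y_i-y_i^0$ over open contents, and $Y$ the same sum over all other contents. Put $V=C-Q^0-Y$, so that
$$C-W=V-Z.$$
Let $P^-$ and $P^+$ count the open contents of age below $b$ and at least $b$, whether stored or not.

The stored open contents are always the youngest open ones. The rule $y^0$ stores exactly the open contents younger than $b$. Hence the open contents with $y_i\ne y_i^0$, which we call *displaced*, are the $|Z|$ open contents closest to age $b$ on one side of $b$.

If a content ceases to be open through a request, we call two instants *irregular*: the time of that request, and the time at which its stored and absent continuations first agree. These instants do not depend on the feedback. They form two Poisson processes of rate $O(\lambda\eta)$. The process $Y$ changes only at irregular instants, by at most one each time.

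**Step 1: empty slots.** If $W>C$, no open content is stored, so
$$W>C\ \Longrightarrow\ V<Z=-P^-. \tag{7}$$

For the other direction, let $s$ be the last time in $(t-2\eta,t]$ at which an open content was evicted, or $s=t$ if there is none. If that eviction was caused by $W>C$, then $W(s)\ge C$. In the remaining cases every open content is stored at $s$, so $Z(s)=P^+(s)$. Thus always
$$C-W(s)\le(V(s)-P^+(s))^+.$$

During $(s,t]$, the difference $W-Q^0$ rises by one whenever an open content reaches age $b$. Otherwise it changes only at irregular instants. Hence $W(s)-W(t)\le\Gamma(t)$, where
$$\Gamma(t)=\sup_{z\le t}\Big[Q^0(z)-Q^0(t)-\#\{\text{open contents reaching age }b\text{ in }(z,t]\}+\#\{\text{irregular instants in }(z,t]\}\Big].$$

The $j$th fetches of $y^0$ form a homogeneous Poisson process, and so do its $j$th evictions. So the bracket is a signed sum of boundedly many Poisson counts, each of rate $O(\lambda)$. Its mean is at most $-\kappa\lambda(t-z)$, since open contents reach age $b$ at a rate of order $\lambda$.

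For a Poisson process $\Pi$ of rate at most $K\lambda$, the exponential martingale bound shows that $\sup_{z\ge0}(|\Pi(z)-\mathbb E\Pi(z)|-\kappa'\lambda z)$ has an exponential tail, uniformly in $\lambda$. Applying this to each count separately gives $\Gamma=O_*(1)$.

Let $\Gamma'(t)=\sup|V(z)-V(t)|$ and $P_*(t)=\inf P^+(z)$, both over $z\in[t-2\eta,t]$. Doob's inequality gives $\Gamma'=O_*(\sqrt{\lambda\eta}+\lambda\eta^2)=O_*(\sqrt\lambda)$. We have proved
$$C-W\le\Gamma+(V+\Gamma'-P_*)^+. \tag{8}$$

If $W\le C$, then (8) gives $\min(V,0)-\Gamma-\Gamma'\le Z\le V$. Together with (7), this yields
$$Z=\varsigma_1V+O_*(\sqrt\lambda)\quad\text{for some process }\varsigma_1(t)\in[0,1]. \tag{9}$$

**Step 2: the delayed effect.** A displaced content of age $\tau$ is requested at rate $m_k(\tau)$. If $\tau<a_{k+1}$, both continuations are then stored. Otherwise the content contributes $\operatorname{sign}Z$ to $Y$ for a time distributed as $L_{k+1,\tau}$. Here $b+\eta<b_{k+1}$, because $g_{k+1}>g_k$.

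Enlarge the filtration by revealing the whole future of an open content at its request. By independence, this leaves the intensities of the other contents unchanged. Then
$$Y(t)=\int_{t-T}^t\sum_{i\text{ open at }z}(y_i-y_i^0)(z)\,\mathbf 1\{\tau_i\ge a_{k+1}\}\,m_k(\tau_i)\,\mathbb P(L_{k+1,\tau_i}>t-z)\,dz+M_t,$$
where $\tau_i$ is the age at time $z$. For fixed $t$, $M_t$ is the terminal value of a martingale. Its quadratic variation is at most the number of irregular instants in $(t-T,t]$. The Burkholder–Davis–Gundy (BDG) inequality gives $M=O_*(\sqrt\lambda)$.

Let $\bar m=m_k(b)$, and let $F$ be the law of $L_{k+1,b}$. In the integral, replace $m_k(\tau_i)\mathbb P(L_{k+1,\tau_i}>t-z)$ by $\bar m\bar F(t-z)$. By (6), the error is dominated by a Poisson sum of bounded terms with mean $O(\lambda\eta^2)=O(\sqrt\lambda)$.

For large $\lambda$, the indicator is constant on each of $[b-\eta,b)$ and $[b,b+\eta)$. So the remaining sum $\tilde Z(z)=\sum_i(y_i-y_i^0)\mathbf 1\{\tau_i\ge a_{k+1}\}$ equals $0$ or $Z(z)$. With $B(t)=\bar m\int_0^t\tilde Z$, we obtain $Y=B-F*B+O_*(\sqrt\lambda)$. Since $C-Q^0=O_*(\sqrt\lambda)$, (9) gives
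$$V=F*B-B+O_*(\sqrt\lambda),\qquad B'=\bar m\,\varsigma\,(F*B-B)+\zeta, \tag{10}$$
where $\varsigma(t)\in[0,1]$ and $\zeta=O_*(\sqrt\lambda)$.

**Step 3: contraction.** Let $[B_-,B_+]$ be the range of $B$ on $[t-T,t]$, and let $\omega(t)=B_+-B_-$. Fix the path of $\varsigma$. Let $\tilde B$ solve the differential equation in (10) on $[t,t+T]$, with $\zeta=0$ and the same past as $B$. By Gronwall's inequality, $|B-\tilde B|\le K\int_t^{t+T}|\zeta|$ on this interval.

The function $\tilde B$ moves toward an average of its earlier values, so it stays in $[B_-,B_+]$. It follows that $(B_+-\tilde B)'\ge-\bar m(B_+-\tilde B)$, and similarly for $\tilde B-B_-$. Thus, on $[t,t+T]$,
$$B_+-\tilde B\ge e^{-\bar mT}(B_+-B(t)),\qquad \tilde B-B_-\ge e^{-\bar mT}(B(t)-B_-).$$
Combining these bounds gives
$$\omega(t+T)\le(1-e^{-\bar mT})\,\omega(t)+K\int_t^{t+T}|\zeta|.$$
All moments of $\omega$ are bounded for fixed $\lambda$, since $|Z|\le P^-+P^+$. Iterating gives $\omega=O_*(\sqrt\lambda)$. As $|F*B-B|\le\omega$, both $V$ and $Z$ are $O_*(\sqrt\lambda)$.

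**Step 4: the loss.** Split $[t-3\eta,t]$ into six equal intervals. For each, count the contents that reach age $b$ in it and remain open until age $b+\eta$. These counts are Poisson with means of order $\lambda\eta=\lambda^{3/4}$, and $P_*$ is at least their minimum. The variable $P^-$ is also Poisson with mean of this order.

Therefore $(V+\Gamma'-P_*)^+$ and $(-V-P^-)^+$ vanish except with probability smaller than any power of $1/\lambda$. By (7) and (8), $|W-C|=O_*(1)$.

Only displacement produces regret. A content held beyond age $b$ pays at rate $g_k^-$. A content evicted early pays at rate $u_k\le g_k^+$ while displaced. It also pays $D_k\le H_k$ at its eviction, and by (3), $H_k$ is the expected integral of $g_k^+$ over its remaining displaced time. Since $g_k(b)=0$ and $g_k$ is Lipschitz near $b$, the regret per unit time is at most the long-run average of
$$K\,\mathbb E\sum_{i\text{ displaced}}|\tau_i-b|.$$

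The ages of the open contents form a Poisson process on $[b-\eta,b+\eta)$ with intensity at least $\kappa\lambda$. So the $j$th closest to $b$ on either side, if it exists, lies within distance $j\Xi/\lambda$. Here $\Xi$ is a constant times the largest running average in two sequences of i.i.d. exponential variables, so $\Xi=O_*(1)$. The last display is thus at most $K\,\mathbb E[Z^2\Xi]/\lambda=O(1)$.

By (5) and Lemma 6 with $w=1$, we conclude that $\mathcal L=O(1)$.

### 2) Admission Feedback

Content $i$ is *activated* at the time $t_i$ of its request $k$, or at birth if $k=0$. It is never stored before that time. The activations form a homogeneous Poisson process. We mark each with the content's whole request history as a function of age, and these marks are i.i.d. Candidates arrive at a rate $\rho\asymp\lambda/w$, so $\rho\delta\asymp w$.

Let $y_i^-$ be the schedule of a candidate if it is refused, and let $y_i^-=y_i^0$ for other contents. Acceptance adds $\mathbf 1\{t_i\le t<t_i+L_i\}$ to this schedule. Let $F_\varepsilon$ be the law of $L_i$ for a candidate. Let $F$ be the law of $L_{k,a_k}$, with mean $\bar L>0$. At a tie, $F_\varepsilon=F$.

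Let $A_i$ indicate that $i$ is an accepted candidate, and let $U=\sum_{j\ge0}F^{*j}$. For $t\ge0$ define
$$\xi(t)=\sum_{0<t_i\le t}\Big[y_i^-(t)+A_i\big(\mathbf 1\{L_i>t-t_i\}-\bar F_\varepsilon(t-t_i)\big)\Big]-\mathbb E\sum_{0<t_i\le t}y_i^-(t),$$
$$A^*(t)=p\rho t-(U*\xi)(t). \tag{11}$$
Both are zero for $t<0$, and both can be computed from the observations up to time $t$.

**Step 1: reduction to tracking.** Let $\bar q$ be the stationary mean of $\sum_iy_i^-$. For $t>T$,
$$W(t)=\bar q+\xi(t)+\sum_{0<t_i\le t}A_i\bar F_\varepsilon(t-t_i).$$
In the rigid case, replacing $F_\varepsilon$ by $F$ causes an error dominated by a Poisson sum over all candidates. By (6) its mean is $O(\rho\varepsilon)=O(w)$. After this replacement the last sum is $A-F*A$. Also $A^*-F*A^*=p\rho\bar L-\xi$. With $e=A-A^*$, we get
$$W=\bar q+p\rho\bar L+e-F*e+O_*(w).$$

At a tie, $\bar q+p\rho\bar L=\gamma\lambda T$. In the rigid case, $y^0$ accepts exactly the candidates with $S_k<a_k$. The density of $S_k$ is positive and $C^1$ near $a_k$. With (6), this gives $\bar q+\rho\bar L/2=\gamma\lambda T+O(\lambda\varepsilon^2)$. Thus in both cases
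$$W-C=e-F*e+O_*(w). \tag{12}$$

**Step 2: increments of the target.** We use Stone's theorem [13] in the following form. If a law $F$ on $[0,T]$ has a nonzero absolutely continuous component, then $U(dz)-dz/\bar L$ has finite total variation on $[0,\infty)$.

Our $F$ has such a component. Indeed, $a_k<b_k$, and we can choose $j>k$ with $a_j>a_k$. With positive probability the count reaches $j$ before age $\min(a_j,b_k)$. The two copies then merge at a request time.

The bracket in $\xi$ has the form $\phi_i^0(t-t_i)+A_i\phi_i^1(t-t_i)$. The two functions depend only on the mark, are supported on $[0,T]$, and have uniformly bounded variation. Moreover, $\phi_i^1$ has mean zero. By Stone's theorem, each of $\psi=U*\phi_i^0$ and $\psi=U*\phi_i^1$ has total variation at most $K$. Hence
$$\int|\psi(t'-z)-\psi(t-z)|^2\,dz\le K|t'-t|.$$

Use the filtration that reveals each mark at its activation. The acceptance decisions are predictable in it. An increment of $U*\xi$ is therefore a compensated Poisson integral. Its quadratic variation is dominated by a Poisson sum of bounded terms with mean $O(\lambda|t'-t|)$. By BDG,
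$$\|(U*\xi)(t')-(U*\xi)(t)\|_q\le K_q\big(1+\sqrt{\lambda|t'-t|}\big). \tag{13}$$

**Step 3: the tracking error.** Put $e_j=e(j\delta)$, so that $e_0=0$. If $e_j>0$, let $j-l$ be the last earlier index at which $e\le0$. In the $l$ intervening slots, except possibly the first, all candidates were refused. If $e_j<0$, take the last earlier index at which $e\ge0$. Then all candidates were accepted, except possibly in the first slot.

In both cases,
$$|e_j|\le X_l-\min(p,1-p)\,\rho\,l\delta.$$
Here $X_l$ is the sum of three terms: the number of candidates in the first slot, the absolute centered number of candidates in all $l$ slots, and the absolute increment of $U*\xi$ over these slots. By (13), $\|X_l\|_q\le K_qw\sqrt l$ for each fixed $l$. Hence, for $q>2$ and $x\ge1$,
$$\mathbb P(|e_j|>xw)\le\sum_{l\ge1}\frac{K_q\,l^{q/2}}{(x+l)^q}\le K_q'\,x^{1-q/2}.$$
Using (13) once more between grid points gives $e=O_*(w)$. By (12), $|W-C|=O_*(w)$.

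**Step 4: the loss.** At a tie, either decision has zero regret. In the rigid case, accepting a candidate after age $a_k$ costs $c-D_k\le K\varepsilon$. Refusing one before age $a_k$ costs $u_k\le K$ for a time at most $\varepsilon$. The regret per unit time is thus $O(\rho\varepsilon)=O(w)$.

By (5) and Lemma 6, $\mathcal L=O(w)$. This is $O(1)$ at a tie and $O(\lambda^{1/3})$ in the rigid regime.

### 3) The Slack Regime

Here the virtual cache is $y^0$, and it has zero loss. Divide $[t-T,t]$ into cells of length at most $1/\lambda$. The number of contents virtually stored at some point of a given cell is Poisson, with mean at most $\gamma_0\lambda T+K$. So a ban occurs in $[t-T,t]$ with probability at most $e^{-\kappa\lambda}$. The total popularity of the alive contents has $L^\nu$ norm $O(\lambda)$. By Hölder's inequality, hits are lost at an exponentially small rate. ∎

## Appendix E: Proof of Theorem 4, Lower Bounds

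Fix any policy, and suppose $\theta>0$. We show that $\mathcal L\ge\kappa$ always, and that $\mathcal L\ge\kappa\lambda^{1/3}$ in the rigid regime.

### 1) Constant Loss for $c=0$

Here $R(y)=\int|m_N-\theta|\,|y-y^0|$. Only finitely many $m_k$ take values below $\theta+1$. Every posterior of $\mu$ dominates, in likelihood ratio, the posterior at count $0$ and age $T$. It therefore gives probability at least $\kappa$ to $\{\mu\varphi(T)\ge\theta+2\}$. By (1), $-m_k'\ge\kappa$ wherever $m_k\le\theta+1$.

So, for $\epsilon\le1$, the expected number of alive contents with $\theta<m_N\le\theta+\epsilon$ is at most $K\lambda\epsilon$. With probability bounded below, $Q^0\ge C+\sqrt\lambda$. Take $\epsilon$ to be a small multiple of $\lambda^{-1/2}$ and apply Markov's inequality. With probability bounded below, at least $\sqrt\lambda/2$ contents with $m_N>\theta+\epsilon$ are then absent. Hence $\mathcal L\ge\kappa$.

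### 2) Constant Loss for $c>0$

Let $\delta=1/\lambda$. Let $\mathcal E_t$ be the event that a sure content dies in $(t+\delta/2,t+\delta]$ and that no birth or request occurs in $(t-\delta,t+\delta]$.

The number of contents born or requested in the latter interval is Poisson with bounded mean. The number of other contents that are sure and die in the former interval is an independent Poisson variable, with mean bounded below. So $\mathbb P(\mathcal E_t)\ge\kappa$. On $\mathcal E_t$, one of three things happens.

*(i) The dying sure content is absent at $t$.* If it was evicted after age $T/2$ and by time $t$, it paid at least $D_\ell(T-\delta/2)\ge\kappa\delta$, since $H_\ell'(T)<0$. Otherwise it was absent throughout the ages $(T/2,a_\ell)$ and paid at least $\kappa$.

*(ii) Some content is fetched in $(t,t+\delta]$.* Let $j$ and $\tau$ be its count and age at the fetch. Its count was $j$ throughout $[\tau-\delta,\tau]$. If $H_j(\tau)\le c-\beta\theta\delta/2$, the fetch has regret at least $\kappa\delta$.

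Otherwise Lemma 1(c) gives $H_j(\tau-\delta/2)>c$, and $u_j\ge2\beta\theta$ on $[\tau-\delta,\tau-\delta/2]$. Either the content was absent throughout this interval, or it was evicted during $(\tau-\delta,\tau)$ at a cost of at least $c/2$. In every case it incurs regret at least $\kappa\delta$ during the times $(t-\delta,t+\delta]$.

*(iii) Neither of these happens.* Then $Q(t+\delta)\le C-1$.

Now integrate over $t$. Content $i$ accounts for case (i) on a set of times of measure at most $\delta/2$, and only if $R(y_i)\ge\kappa\delta$. By Fubini's theorem, it accounts for case (ii) on a set of measure at most $KR(y_i)$. Case (iii) is controlled by the first term of (5). Therefore $\kappa\le K\mathcal L$.

### 3) The Rigid Regime

Fix $k$ with $H_{k-1}(0)<c$ and $m_k(T)>\theta$. Then $y^0=\mathbf 1_{[\sigma,T)}$, where $\sigma$ is the age at which the rule fetches, or $T$ if it never does. Let $1/\lambda\le\delta\le\min(\beta,T/2)$.

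Call a content *marginal* if $|H_j(S_j)-c|\le\delta$ at one of its requests. Request $j$ has hazard rate $m_{j-1}\le m_j$. By Lemma 1(c),
$$\mathbb P(\text{marginal})\le\sum_{j\ge1}\mathbb P(N(T)\ge j-1)\int_{|H_j-c|\le\delta}m_j\le(1+\bar\mu T)\frac{2\delta}{\beta}. \tag{14}$$

Let $d=y-y^0$, extended by zero outside $[0,T)$. We claim that, on every path,
$$\int|d(\tau+\delta)-d(\tau)|\,d\tau\le KR(y)+2\delta\,\mathbf 1\{\text{marginal}\}. \tag{15}$$

Let $f$ be the age of the first fetch of $y$, or $T$ if there is none. A fetch at a count below $k$ has regret at least $c-H_{k-1}(0)>0$. In that case (15) holds, because its left side is at most $2T$.

Otherwise, any eviction at age $\tau$ costs at least $D_k(\tau)\ge\kappa(T-\tau)$, since $H_k'(T)<0$. Hence $\int|y-\mathbf 1_{[f,T)}|\le KR$. The left side of (15) is then at most $KR+2\min(|f-\sigma|,\delta)$. It remains to show that $R\ge\kappa\min(|f-\sigma|,\delta)$ for a content that is not marginal.

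- Suppose $f<\sigma$, and let $j=N(f)\ge1$. The rule did not fetch at $S_j$, so $H_j(f)\le H_j(S_j)<c-\delta$. Thus $R\ge\delta$.
- Suppose $f>\sigma$, and let $j=N(\sigma)$. By Lemma 1(c), $R\ge2\beta\int_\sigma^{\min(f,a_j)}m_j$. If $f\le a_j$, this is at least $2\beta\theta(f-\sigma)$. If $f>a_j$, it is at least $2\beta\delta/(1+c)$, because $H_j(\sigma)-H_j(a_j)>\delta$ and $-H_j'\le(1+c)m_j$.

This proves (15).

The increment $Q^0(t+\delta)-Q^0(t)$ is a difference of two independent Poisson variables with equal means. The sure contents that die in $(t,t+\delta]$ make this mean at least $\kappa\lambda\delta$. So the expected absolute increment is at least $\kappa\sqrt{\lambda\delta}$.

On the other hand, $Q^0=Q-\sum_id_i$ and $Q\le\gamma\lambda T$. Therefore
$$|Q^0(t+\delta)-Q^0(t)|\le(\gamma\lambda T-Q(t))+(\gamma\lambda T-Q(t+\delta))+\sum_i|d_i(t+\delta)-d_i(t)|.$$
Take expectations, average over $t$, and apply (5), (14) and (15). We obtain
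$$\kappa\sqrt{\lambda\delta}\le K\mathcal L+K\lambda\delta^2.$$
Choosing $\delta$ to be a sufficiently small constant times $\lambda^{-1/3}$ gives $\mathcal L\ge\kappa'\lambda^{1/3}$.

None of the constants in this appendix depends on the policy. Dividing by $\lambda\bar\mu T$ gives the lower bounds on $h_\infty-h^*$. Since $h^{\mathrm{FABT}}\le h^*$, these bounds and Appendix D prove Theorem 4. ∎
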